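\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{hyp}{Assumption}
\newtheorem{example}{Example}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\fix}{fix}

\newcommand\oT{\mathsf T}
\newcommand\oX{\mathsf X}
\newcommand\oY{\mathsf Y}
\newcommand\RR{\mathbb R}
\newcommand\EE{\mathbb E}
\newcommand\cE{\mathcal E}

\title{Asynchronous Halpern Iterations: \\ Exact Blockwise Complexity and a Delay-Agnostic ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several agents seek a fixed point of a non-expansive operator, each evaluating one block at its own pace on a common sequence of iterates. A deterministic, parameter-free iteration is introduced in which no agent waits for another. For every schedule, its block residuals at time $k$ satisfy $\sum_\ell\|r_\ell\|^2/\delta_\ell\le 4k^{-2}\sum_\ell\delta_\ell D_\ell^2$. Here $D_\ell$ is the initial distance to a fixed point in block $\ell$, and $\delta_\ell$ is the largest age that the information on this block has reached so far. When the number of evaluations of each block is prescribed, the iteration attains the exact dimension-free minimax error among all randomized algorithms, for every continuous monotone loss of the block residual norms. The same holds for prescribed latencies dividing $k$, if evaluations may overlap. The iterates converge strongly under bounded ages or i.i.d.\ activations. For convex consensus problems with a primal-dual solution, the method yields an anchored ADMM which tolerates unknown delays and lost messages. Its last-iterate objective error is bounded by a weighted mean of the peak ages of the links, divided by $k$.
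\end{abstract}

\section{Introduction}

Let the agents of a finite set $V$ hold private convex costs $f_v$ on a Euclidean space $\oX$, and let their common goal be
\begin{equation}
\label{eq:pb}
\min_{x\in\oX}\ \sum_{v\in V}f_v(x)\,.
\end{equation}
The Alternating Direction Method of Multipliers (ADMM) turns~(\ref{eq:pb}) into the search for a fixed point of a non-expansive operator whose blocks are evaluated locally. Iutzeler, Bianchi, Ciblat and Hachem~\cite{IBCH} proved that, for a firmly non-expansive operator, it is enough to update one block at a time, drawn in an i.i.d.\ manner. Their purpose was to free the network from its slowest members. Their model, however, has instantaneous updates, and their theorem gives no rate. Two questions therefore remain. How should one iterate when activations and delays follow no probabilistic model? And how much can any method gain by not waiting?

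Three lines of work bear on these questions. The first keeps random activations, and adds general sampling rules~\cite{CP}, ergodic rates~\cite{WO} or delays~\cite{ARock,DEGAS}. The second treats deterministic schedules. It relies on maximum-norm contractions~\cite{Bertsekas}, on vanishing relaxation parameters or strong monotonicity conditions~\cite{Chow}, or on the structure of a monotone inclusion~\cite{CE}.

The third line concerns optimal rates. Halpern's anchored iteration~\cite{Halpern} has a residual of order $1/k$~\cite{SS}. Lieder~\cite{Lieder} and Kim~\cite{Kim} found the sharp constant, and Park and Ryu~\cite{PR} proved that no deterministic method improves on it. These results assume that all blocks are evaluated together. Accelerated rates are also known for independently sampled blocks~\cite{TDL}, and for stale evaluations in terms of a bound on the largest delay~\cite{NTD}. For sums of monotone operators, separate evaluation counts are obtained in~\cite{KB}, up to a factor exponential in the number of terms. To our knowledge, the optimal rate for blocks of different speeds has not been determined, even up to a constant.

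\noindent{\bf Contributions.} We introduce an asynchronous form of Halpern's iteration, which uses no step size, no delay bound and no randomness.
\begin{itemize}
\item Its last iterate obeys an explicit residual bound for every non-expansive operator with a fixed point and every schedule (Theorem~\ref{th:main}). The iterates converge strongly under bounded ages, and almost surely under the activations of~\cite{IBCH} (Theorem~\ref{th:cv}).
\item For prescribed evaluation budgets, and for prescribed latencies dividing the horizon with overlapping evaluations, it is exactly minimax optimal (Theorem~\ref{th:lb} and Corollary~\ref{co:minimax}). In the latter setting, the best gain over waiting is, within a factor two, the square root of the ratio of the largest latency to a weighted mean latency.
\item It yields a decentralized ADMM with last-iterate bounds for arbitrary delays and losses (Theorem~\ref{th:admm}), which can be run on local counters alone.
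\end{itemize}
For a general operator, evaluations may be outdated but must be made at points of one common sequence. In the ADMM this holds automatically. Optimality refers to the class of all non-expansive operators in unrestricted dimension. It is not claimed for the subclass arising from~(\ref{eq:pb}), nor for each irregular schedule.

The proof of the upper bound combines the weights of~\cite{Lieder} with an energy balance for a queue. The idea that a suitably managed delay line stores energy without creating any comes from teleoperation~\cite{AS,BCS}, and was brought to distributed optimization in~\cite{Hatanaka}. Here the queue holds the \emph{increments} of a rescaled sequence of evaluations. One evaluation reveals the sum of all the increments that were skipped, and this is why irregular sampling does no harm. The lower bound couples several chains of the kind used in~\cite{PR}, and hides them by the random rotations and thresholds of~\cite{WS,Woodworth}.

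Section~\ref{sec:pb} states the consensus problem and Section~\ref{sec:sync} recalls its fixed point form. The new iteration is analyzed in Section~\ref{sec:main}, and its optimality is proved in Section~\ref{sec:lb}. Section~\ref{sec:admm} derives the ADMM, and Section~\ref{sec:impl} implements it without a global clock.

\subsection*{Notations}

Let $\oY=\oY_1\times\cdots\times\oY_L$ be a product of real Hilbert spaces. For positive weights $c=(c_1,\dots,c_L)$, we set $\langle\zeta,\omega\rangle_c=\sum_\ell c_\ell\langle\zeta_\ell,\omega_\ell\rangle$, with norm $\|\cdot\|_c$. The weights $1/c$ are taken entrywise, and the subscript is dropped for unit weights. An operator $\oT=(\oT_1,\dots,\oT_L):\oY\to\oY$ is \emph{non-expansive} if it is $1$-Lipschitz for $\|\cdot\|$. Its set of fixed points is $\fix(\oT)$, and its \emph{residual} at $\zeta$ is $r=\oT(\zeta)-\zeta$. For a sequence $(a^j)$ we write $\dot a^j=a^j-a^{j-1}$. Iterations start at the origin, which a translation always permits.

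\section{Consensus Optimization on a Graph}
\label{sec:pb}

The agents form an undirected graph $G=(V,E)$. We write $u\sim v$ when $\{u,v\}\in E$, and then call the ordered pair $uv$ an \emph{arc}. The next assumption concerns problem~(\ref{eq:pb}) only and plays no role in Sections~\ref{sec:main} and~\ref{sec:lb}.

\begin{hyp}
\label{hyp:f}$ $\\
{\it i)} $G$ is connected and has at least two vertices.\\
{\it ii)} Each $f_v:\oX\to(-\infty,+\infty]$ is proper, closed and convex.\\
{\it iii)} Some $x^\star\in\oX$ satisfies $0\in\sum_v\partial f_v(x^\star)$.
\end{hyp}

A \emph{primal-dual solution} is a point $x^\star$ together with vectors $\lambda^\star_{uv}\in\oX$, indexed by the arcs, such that
\begin{equation}
\label{eq:kkt}
\lambda^\star_{uv}=-\lambda^\star_{vu},\qquad \sum_{u\sim v}\lambda^\star_{uv}\in\partial f_v(x^\star)\quad(v\in V).
\end{equation}
Such a point $x^\star$ minimizes~(\ref{eq:pb}), and we denote the minimum by $F^\star$. A primal-dual solution exists under Assumption~\ref{hyp:f}: choose subgradients with zero sum and route them along a spanning tree.

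\section{Synchronous ADMM}
\label{sec:sync}

\subsection{Fixed point form}

Give each arc $uv$ a block $\zeta_{uv}\in\oX$, stored by agent $v$. For a fixed $\rho>0$, define
\begin{align}
x_v&=\argmin_{x\in\oX}\ f_v(x)+\frac\rho2\sum_{u\sim v}\|x-\zeta_{uv}\|^2,\label{eq:x}\\
\oT_{vu}(\zeta)&=2x_v-\zeta_{uv}\,.\label{eq:T}
\end{align}
The iteration $\zeta\mapsto(\zeta+\oT(\zeta))/2$ is the synchronous ADMM of~\cite{IBCH} with the edges as components. In the notation of that paper, $\zeta_{uv}=\bar z_\ell-\lambda_\ell(v)/\rho$ for $\ell=\{u,v\}$. The map $\oT$ is the associated Peaceman-Rachford operator; see also~\cite{Sherson}.

Put $\lambda_{uv}=\rho(\zeta_{uv}-x_v)$. Then~(\ref{eq:x}) is equivalent to $\sum_{u\sim v}\lambda_{uv}\in\partial f_v(x_v)$. The failure of the other optimality conditions on an edge $e=\{u,v\}$ is measured by
\[
\varepsilon_e(\zeta)^2=\|x_u-x_v\|^2+\rho^{-2}\|\lambda_{uv}+\lambda_{vu}\|^2 .
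\]
The following facts are standard.

\begin{lemma}
\label{le:T}
Under Assumption~\ref{hyp:f}, $\oT$ is non-expansive. Moreover:\\
{\it i)} $\|r_{uv}\|^2+\|r_{vu}\|^2=2\varepsilon_e(\zeta)^2$ for $e=\{u,v\}$.\\
{\it ii)} The fixed points are the points $\zeta^\star_{uv}=x^\star+\lambda^\star_{uv}/\rho$ given by primal-dual solutions.\\
{\it iii)} If all blocks of $\omega$ are equal to a minimizer $x^\star$, then
\[
\sum_vf_v(x_v)-F^\star\le\frac\rho4\left(\|\zeta-\omega\|^2-\|\oT(\zeta)-\omega\|^2\right).
\]
\end{lemma}

\begin{proof}
We have $\zeta_{uv}=x_v+\lambda_{uv}/\rho$ and $\oT_{vu}(\zeta)=x_v-\lambda_{uv}/\rho$. For a second point $\zeta'$, the difference $\|\zeta-\zeta'\|^2-\|\oT(\zeta)-\oT(\zeta')\|^2$ therefore equals
\[
\frac4\rho\sum_v\Big\langle x_v-x_v',\sum_{u\sim v}(\lambda_{uv}-\lambda'_{uv})\Big\rangle ,
\]
which is nonnegative because each $\partial f_v$ is monotone. In the same way, the right side of {\it iii)} equals $\sum_v\langle x_v-x^\star,\sum_{u\sim v}\lambda_{uv}\rangle$, so {\it iii)} is the subgradient inequality. Item {\it i)} follows from $r_{vu}=x_v-x_u-(\lambda_{uv}+\lambda_{vu})/\rho$. Item {\it ii)} follows from {\it i)}, the characterization of $x_v$ and the connectivity of $G$.
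\end{proof}

\subsection{Anchoring}

For a non-expansive operator, Halpern's iteration reads
\begin{equation}
\label{eq:halpern}
\zeta^1=0,\qquad k\,\zeta^k=(k-1)\,\oT(\zeta^{k-1})\,.
\end{equation}
It satisfies $\|\oT(\zeta^k)-\zeta^k\|\le2\|\zeta^\star\|/k$ for every fixed point $\zeta^\star$~\cite{Lieder}. Equation~(\ref{eq:halpern}) says that the sequence $k\zeta^k$ reproduces the sequence $k\oT(\zeta^k)$ one step later. We shall let each block do so with its own lag, from whatever samples it has.

\section{An Asynchronous Halpern Algorithm}
\label{sec:main}

In this section, $\oT$ is any non-expansive operator on $\oY$.

\subsection{Schedules}

Time is divided into ticks $k=1,2,\dots$ A \emph{schedule} is a family of nondecreasing integer sequences $\tau_1,\dots,\tau_L$ with $0\le\tau_\ell(k)<k$. When $\zeta^k$ is formed, $\tau_\ell(k)$ is the largest index $j$ for which $\oT_\ell(\zeta^j)$ is known, or $0$ if there is none. The \emph{age} and the \emph{peak age} of block $\ell$ are
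\[
\alpha_\ell^k=k-\tau_\ell(k),\qquad\delta_\ell^k=\max_{1\le j\le k}\alpha_\ell^j\,.
\]
All arguments below apply to a single run. The schedule may therefore be random, or chosen by an adversary who sees the iterates. Set $s^0=0$ and $s^j=j\,\oT(\zeta^j)$ for $j\ge1$.

\smallskip
\noindent{\bf Asynchronous Halpern iteration}: \hrulefill\nopagebreak\\
Start from $w^0=0$. At tick $k$, set for each block $\ell$
\begin{equation}
\label{eq:algo}
w_\ell^k=w_\ell^{k-1}+\frac{s_\ell^{\tau_\ell(k)}-w_\ell^{k-1}}{1+\delta_\ell^k-\alpha_\ell^k}\,,\qquad\zeta_\ell^k=\frac{w_\ell^k}k\,.
\end{equation}
\noindent\hrulefill
\smallskip

Only the latest evaluation of each block is stored. The other terms of $(s^j)$ appear in the analysis but need never be computed. Between two receptions, $w_\ell^k$ moves at constant speed to its target and then stays there, so idle ticks can be skipped in closed form.

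\begin{example}[Fixed latencies]
\label{ex:lat}
An evaluation of block $\ell$ starts at every tick and lasts $t_\ell$ ticks. Then $\delta_\ell^k=\min(k,t_\ell)$. We get $\zeta^k_\ell=0$ for $k\le t_\ell$, and afterwards
\[
\zeta_\ell^k=\Big(1-\frac{t_\ell}k\Big)\oT_\ell(\zeta^{k-t_\ell})\,.
\]
If instead the agent starts a new evaluation only when the previous one ends, then~(\ref{eq:algo}) applies with $\delta_\ell^k\le2t_\ell-1$.
\end{example}

\begin{example}[Fixed budgets]
\label{ex:bud}
Let $k$ be a common multiple of $n_1,\dots,n_L$. Evaluate block $\ell$ at the ticks $ik/n_\ell$ for $0<i<n_\ell$, each result being known at the next tick. Then $\zeta^k$ costs $n_\ell-1$ evaluations of $\oT_\ell$, and $\delta_\ell^k=k/n_\ell$.
\end{example}

\begin{example}[Random activations]
\label{ex:iid}
As in~\cite{IBCH}, one of $L\ge2$ blocks is evaluated at each tick, with i.i.d.\ choices of probabilities $p_\ell>0$. The result is known at the next tick. Then $\delta_\ell^k-1$ is the length of the longest run of ticks before $k$ at which $\ell$ is not chosen. By the law of the longest run~\cite{ER}, $\delta_\ell^k/\log k\to1/|\log(1-p_\ell)|$ almost surely.
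\end{example}

\subsection{The residual bound}

\begin{theo}[Main result]
\label{th:main}
Let $\oT$ be non-expansive. For every schedule and every $k\ge1$, the residual $r^k=\oT(\zeta^k)-\zeta^k$ of~(\ref{eq:algo}) satisfies
\begin{equation}
\label{eq:core}
k\sum_{\ell=1}^L\frac{\|r_\ell^k\|^2}{\delta_\ell^k}\le\|\oT(\zeta^k)\|^2-\|\zeta^k\|^2 .
\end{equation}
For every $\zeta^\star\in\fix(\oT)$, it follows that
\begin{equation}
\label{eq:ell}
k\sum_{\ell=1}^L\frac{\|r_\ell^k\|^2}{\delta_\ell^k}\le2\langle r^k,\zeta^\star\rangle
\end{equation}
and
\begin{equation}
\label{eq:rate}
\sum_{\ell=1}^L\frac{\|r_\ell^k\|^2}{\delta_\ell^k}\le\frac4{k^2}\sum_{\ell=1}^L\delta_\ell^k\|\zeta_\ell^\star\|^2 .
\end{equation}
\end{theo}

The schedule enters the proof only through the next lemma. It concerns one block, whose index we omit. Put $\pi(k)=k-\delta^k$.

\begin{lemma}
\label{le:queue}
There are numbers $\theta_j\ge0$ and, for each $k\ge1$, vectors $g_i^k$ indexed by $\pi(k)<i\le k$, such that $g_k^k=\dot s^k$ and
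\begin{gather}
\sum_ig_i^k=s^k-w^k,\label{eq:q1}\\
\sum_{j=1}^k\left(\|\dot s^j\|^2-\|\dot w^j\|^2\right)=\sum_i\|g_i^k\|^2+\sum_{j=1}^k\theta_j^2,\label{eq:q2}\\
\|s^{\pi(k)}-w^k\|\le\delta^k\sum_{\pi(k)<j\le k}\theta_j\,.\label{eq:q3}
\end{gather}
\end{lemma}

\begin{proof}
We view $(g_i^k)_i$ as a queue. It is empty at $k=0$, where we set $\tau$, $\pi$, $\alpha$ and $\delta$ to zero. We construct it by induction so that~(\ref{eq:q2}) holds, together with
\begin{equation}
\label{eq:inv}
\sum_{\pi(k)<i\le\tau(k)}\!\!g_i^k=s^{\tau(k)}-w^k,\quad g_i^k=\dot s^i\ \text{ for }i>\tau(k).
\end{equation}
Assume this at tick $k-1$, and let
\[
m=\tau(k)-\pi(k-1)=1+\delta^{k-1}-\alpha^k .
\]
Since $\alpha^k\le\alpha^{k-1}+1$, we have $m\ge0$. By~(\ref{eq:inv}), the $m$ entries with $\pi(k-1)<i\le\tau(k)$ have sum $s^{\tau(k)}-w^{k-1}$.

If $m=0$, this sum is empty, so~(\ref{eq:algo}) gives $\dot w^k=0$. In this case $\delta^k=\delta^{k-1}+1$ and $\pi(k)=\pi(k-1)$. We leave the entries unchanged and set $\theta_k=0$.

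If $m\ge1$, then $\delta^k=\delta^{k-1}$ and $\pi(k)=\pi(k-1)+1$. The denominator in~(\ref{eq:algo}) is $m$, so $\dot w^k$ is the mean of these $m$ entries. Replace each of them by this mean, and let $\theta_k^2$ be the sum of the squared norms of the changes. By Pythagoras' theorem, the sum of the squared norms of the entries decreases by $\theta_k^2$. Then remove the first entry, which equals $\dot w^k$.

In both cases, we finish by appending $g_k^k=\dot s^k$. This preserves~(\ref{eq:q2}) and~(\ref{eq:inv}), and~(\ref{eq:q1}) follows from~(\ref{eq:inv}). Finally, (\ref{eq:q1}) gives $s^{\pi(k)}-w^k=\sum_i(g_i^k-\dot s^i)$. Each of these $\delta^k$ entries was appended after tick $\pi(k)$ with the value $\dot s^i$, and changed by at most $\theta_j$ at tick $j$. This proves~(\ref{eq:q3}).
\end{proof}

\smallskip
\noindent{\it Proof of Theorem~\ref{th:main}:}
For any vectors $y,y'$ and $j\ge1$,
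\begin{multline*}
\|jy-(j-1)y'\|^2\\=j\|y\|^2-(j-1)\|y'\|^2+j(j-1)\|y-y'\|^2 .
\end{multline*}
Since $w^j=j\zeta^j$, summation gives
\[
\sum_{j=1}^k\|\dot w^j\|^2=k\|\zeta^k\|^2+\sum_{j=2}^kj(j-1)\|\zeta^j-\zeta^{j-1}\|^2 .
\]
The same identity holds with $s^j$ and $\oT(\zeta^j)$ in place of $w^j$ and $\zeta^j$. Subtracting the two and using non-expansiveness,
\begin{equation}
\label{eq:energy}
\sum_{j=1}^k\left(\|\dot s^j\|^2-\|\dot w^j\|^2\right)\le k\left(\|\oT(\zeta^k)\|^2-\|\zeta^k\|^2\right).
\end{equation}
The queue of block $\ell$ has $\delta_\ell^k$ entries, whose sum is $s_\ell^k-w_\ell^k=kr_\ell^k$. By~(\ref{eq:q2}) and the Cauchy-Schwarz inequality, this block contributes at least $k^2\|r_\ell^k\|^2/\delta_\ell^k$ to the left side of~(\ref{eq:energy}). This proves~(\ref{eq:core}).

Expanding $\|\oT(\zeta^k)-\zeta^\star\|^2\le\|\zeta^k-\zeta^\star\|^2$ shows that the right side of~(\ref{eq:core}) is at most $2\langle r^k,\zeta^\star\rangle$, which gives~(\ref{eq:ell}). The bound $\langle r^k,\zeta^\star\rangle\le\|r^k\|_{1/\delta^k}\|\zeta^\star\|_{\delta^k}$ then gives~(\ref{eq:rate}). \hfill$\blacksquare$

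\subsection{Convergence of the iterates}

Let $\Delta_k=\max_\ell\delta_\ell^k$. By~(\ref{eq:rate}),
\begin{equation}
\label{eq:plain}
\|r^k\|\le\frac2k\sqrt{\Delta_k}\,\|\zeta^\star\|_{\delta^k}\le\frac{2\Delta_k}k\|\zeta^\star\|\,.
\end{equation}
The residual thus vanishes whenever the ages are $o(k)$. Under a stronger condition, the iterates have a limit which can be identified.

\begin{theo}
\label{th:cv}
Let $\oT$ be non-expansive with $\fix(\oT)\neq\emptyset$. Assume that $\Delta_k=o(k^{1/3})$ and that $\delta_\ell^k/\Delta_k\to\beta_\ell>0$ for every $\ell$. Then $\zeta^k$ converges in norm to the point of $\fix(\oT)$ which minimizes $\|\cdot\|_\beta$.
\end{theo}

\begin{proof}
The set $\fix(\oT)$ is closed and convex~\cite{BC}, so the minimizer $\zeta^\star$ exists and is unique. Define
\[
z_\ell^j=\frac{j\,r_\ell^j}{\delta_\ell^j},\qquad\bar z^k=\frac1k\sum_{j=1}^kz^j .
\]
Inequality~(\ref{eq:rate}) reads $\|z^j\|_{\delta^j}\le2\|\zeta^\star\|_{\delta^j}$. The ratios $\delta_\ell^j/\Delta_j$ are bounded away from zero, so $(z^j)$ is bounded.

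We first show that $\zeta^k-\bar z^k\to0$. Fix a block and omit its index. The right side of~(\ref{eq:energy}) is at most $2k\langle r^k,\zeta^\star\rangle=O(\Delta_k)$. Hence~(\ref{eq:q2}) yields
\[
\|\dot s^k\|^2+\sum_{j\le k}\theta_j^2=O(\Delta_k)\,.
\]
Now write
\begin{equation}
\label{eq:split}
z^j=\frac{s^j-s^{j-\delta^j}}{\delta^j}+\frac{s^{\pi(j)}-w^j}{\delta^j}\,.
\end{equation}
By~(\ref{eq:q3}), the norms of the second terms for $j\le k$ add up to at most $\Delta_k\sum_{j\le k}\theta_j=O(\Delta_k^{3/2}k^{1/2})$. On an interval $a<j\le b$, with $b\le k$, where $\delta^j$ has a constant value $\delta$, the first terms add up to
\[
\frac1\delta\sum_{i=0}^{\delta-1}\left(s^{b-i}-s^{a-i}\right)=s^b-s^a+O(\Delta_k^{3/2})\,.
\]
Since $(\delta^j)$ is nondecreasing, $\{1,\dots,k\}$ splits into at most $\Delta_k$ such intervals. Also $s^k-w^k=O(\Delta_k)$ by~(\ref{eq:plain}). Therefore
\[
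k\,\|\bar z^k-\zeta^k\|=O\big(\Delta_k^{5/2}+\Delta_k^{3/2}k^{1/2}\big)=o(k)\,.
\]

In particular, $(\zeta^k)$ is bounded. As $r^k\to0$, its weak cluster points lie in $\fix(\oT)$ by the demiclosedness principle~\cite{BC}. The minimality of $\zeta^\star$ then implies
\[
\liminf_j\ \langle\zeta^\star,\zeta^j-\zeta^\star\rangle_\beta\ge0\,.
\]
Non-expansiveness gives $\langle r^j,\zeta^j-\zeta^\star\rangle\le0$, that is, $\langle z^j,\zeta^j-\zeta^\star\rangle_{\delta^j}\le0$. Dividing by $\Delta_j$, we get
\[
\limsup_j\ \langle z^j,\zeta^j-\zeta^\star\rangle_\beta\le0\,.
\]
Thus $c_j=\langle z^j-\zeta^\star,\bar z^j-\zeta^\star\rangle_\beta$ satisfies $\limsup_jc_j\le0$. The vectors $A^j=\sum_{i\le j}(z^i-\zeta^\star)$ obey
\[
\|A^j\|_\beta^2-\|A^{j-1}\|_\beta^2\le2\langle\dot A^j,A^j\rangle_\beta=2jc_j\,.
\]
Hence $\|\bar z^k-\zeta^\star\|_\beta^2\le2k^{-2}\sum_{j\le k}jc_j$, and so $\bar z^k\to\zeta^\star$.
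\end{proof}

The conditions on the schedule hold whenever the ages are bounded, since each $\delta_\ell^k$ is then eventually constant. They also hold almost surely in Example~\ref{ex:iid}. In that example the limit is deterministic, and $\|r^k\|=O(\log k/k)$ almost surely.

\section{Exact Complexity}
\label{sec:lb}

\subsection{A lower bound}

An \emph{algorithm} performs at most $Q$ actions, where $Q$ is arbitrary but independent of the dimension. An action consists in submitting a pair $(\ell,\zeta)$, collecting the answer $\oT_\ell(\zeta)$ to an earlier submission, or stopping with an output point. Each action is a measurable function of a random seed and of the answers collected so far.

Let $h_\ell$ be the largest level of an answer collected from block $\ell$, with $h_\ell=0$ initially. Here the \emph{level} of an answer is the value of $h_\ell+1$ at the time of its submission. Given positive integers $n=(n_1,\dots,n_L)$, the algorithm has \emph{depth} $n$ if $h_\ell<n_\ell$ for every $\ell$ at all times, whatever the answers. This covers two cases of interest.
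\begin{itemize}
\item \emph{Budgets.} Block $\ell$ is evaluated at most $n_\ell-1$ times, in any adaptive order.
\item \emph{Latencies.} A submission to block $\ell$ at tick $j\ge1$ can be collected from tick $j+t_\ell$ on, and the output is due at tick $k$. Submissions may overlap. An answer of level $h$ is not available before tick $1+ht_\ell$, so we can take $n_\ell=\lceil k/t_\ell\rceil$.
\end{itemize}

For $D\in\RR_+^L$, let $\mathcal T(D)$ be the class of non-expansive operators, on products of $L$ Euclidean spaces of any dimensions, having a fixed point with $\|\zeta_\ell^\star\|\le D_\ell$ for all $\ell$. Define
\[
\cE(n,D)=\Big\{\sigma\in\RR_+^L:\ \sum_\ell n_\ell\sigma_\ell^2\le2\sum_\ell D_\ell\sigma_\ell\Big\}.
\]
By~(\ref{eq:ell}), the vector $(\|r^k_\ell\|)_\ell$ lies in $\cE(n,D)$ as soon as $\oT\in\mathcal T(D)$ and $\delta_\ell^k\le k/n_\ell$ for all $\ell$. Conversely, every point of this set can be forced on every algorithm, in all blocks at once.

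\begin{theo}
\label{th:lb}
Let $\sigma\in\cE(n,D)$ and $0<\epsilon<1$. For every algorithm of depth $n$, there is $\oT\in\mathcal T(D)$ such that, with probability at least $1-\epsilon$, the residual at the output satisfies $\|r_\ell\|\ge(1-\epsilon)\sigma_\ell$ for all $\ell$.
\end{theo}

\begin{proof}
{\it Construction.} We may assume $\sigma\ne0$. Define $a,b\in\RR^L$ by
\[
a_\ell=D_\ell/\sqrt{n_\ell},\qquad b_\ell=(1-\epsilon/2)\sqrt{n_\ell}\,\sigma_\ell\,.
\]
The definition of $\cE(n,D)$ gives $\|b\|^2<2\langle a,b\rangle$, that is, $\|a-b\|<\|a\|$. Choose $\eta>0$ so small that the vector $a'$ with entries $(a_\ell-n_\ell\eta)_+$ satisfies $\|a-b\|<\|a'\|$, and that $\sqrt{n_\ell}\,\eta\le\epsilon\sigma_\ell/2$ whenever $\sigma_\ell>0$. The matrix $M=(a-b)a'^{\top}/\|a'\|^2$ has norm at most one, and $Ma'=a-b$.

Let $\oY_\ell=\RR^d$ with $d>\max_\ell n_\ell$, and take orthonormal vectors $e_{\ell,1},\dots,e_{\ell,n_\ell}$ in each block. Let $P$ be the projection of $\RR^d$ onto the centered ball of radius $R=\max_\ell(D_\ell+3n_\ell^2\sigma_\ell)$. With $\psi(t)=\mathrm{sign}(t)(|t|-\eta)_+$, set $y_{\ell,i}=\psi(\langle e_{\ell,i},P\zeta_\ell\rangle)$ and
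\[
\oT_\ell(\zeta)=\Big(b_\ell+\sum_mM_{\ell m}y_{m,n_m}\Big)e_{\ell,1}+\sum_{i<n_\ell}y_{\ell,i}\,e_{\ell,i+1}.
\]
The maps $\zeta\mapsto y$ and $y\mapsto\oT(\zeta)$ are both non-expansive. The point with blocks $\sum_i(a_\ell-(i-1)\eta)_+e_{\ell,i}$ has block norms at most $D_\ell$, and it is fixed because $b+Ma'=a$. Hence $\oT\in\mathcal T(D)$.

{\it The last vectors stay hidden.} Draw the $L$ orthonormal families independently and uniformly. Consider a modified run, in which a submission $(\ell,\zeta)$ of level $h+1$ receives the answer
\[
b_\ell e_{\ell,1}+\sum_{i\le h}y_{\ell,i}\,e_{\ell,i+1}\,.
\]
This answer depends on the families only through $e_{\ell,1},\dots,e_{\ell,h+1}$. We may therefore draw $e_{\ell,i}$ only when $h_\ell$ reaches $i$, and draw the remaining vectors at the end. Whenever a point $\zeta$ is submitted or output, each undrawn vector $e_{m,i}$ is conditionally uniform on the unit sphere of a subspace of dimension at least $d-n_m$. By Markov's inequality, the event $|\langle e_{m,i},P\zeta_m\rangle|>\eta$ has probability at most $R^2/(\eta^2(d-n_m))$.

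There are at most $Q\sum_mn_m$ such events. For $d$ large, none occurs with probability at least $1-\epsilon$. In that case $y_{m,i}=0$ for all $m$ and $i>h_m$ at every submission, and in particular $y_{m,n_m}=0$. The modified answers are then the true ones, so the two runs coincide. By averaging, there is a fixed choice of the families for which, with probability at least $1-\epsilon$, the output $\zeta$ satisfies
\begin{equation}
\label{eq:hidden}
|\langle e_{m,n_m},P\zeta_m\rangle|\le\eta\qquad\text{for all }m.
\end{equation}

{\it The residual.} Assume~(\ref{eq:hidden}) and fix $\ell$. We may suppose that $\sigma_\ell>0$ and $\|r_\ell\|\le\sigma_\ell$, as there is nothing to prove otherwise. Put $q_i=\langle e_{\ell,i},\zeta_\ell\rangle$. The coordinates of $r_\ell$ along the $e_{\ell,i}$ are
\[
b_\ell-q_1,\quad y_{\ell,1}-q_2,\quad\dots,\quad y_{\ell,n_\ell-1}-q_{n_\ell}\,.
\]
Since $|y_{\ell,i}|\le|q_i|$, induction gives $|q_i|\le b_\ell+i\sigma_\ell$. The part of $\zeta_\ell$ orthogonal to the $e_{\ell,i}$ has norm at most $\|r_\ell\|$. Thus $\|\zeta_\ell\|\le3n_\ell^2\sigma_\ell\le R$, and $P\zeta_\ell=\zeta_\ell$. It follows that $|y_{\ell,i}-q_i|\le\eta$ and $|q_{n_\ell}|\le\eta$. The $n_\ell$ coordinates above therefore add up to at least $b_\ell-n_\ell\eta\ge(1-\epsilon)\sqrt{n_\ell}\,\sigma_\ell$. The Cauchy-Schwarz inequality completes the proof.
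\end{proof}

\subsection{The minimax error}

\begin{coro}
\label{co:minimax}
Consider the algorithms with budgets $n_\ell-1$, or those with latencies $t_\ell$ dividing $k$, where $n_\ell=k/t_\ell$. Let $\phi:\RR_+^L\to\RR_+$ be continuous and nondecreasing in each variable. Then
\[
\min_{\text{algorithms}}\ \sup_{\oT\in\mathcal T(D)}\EE\,\phi(\|r_1\|,\dots,\|r_L\|)=\max_{\cE(n,D)}\phi\,.
\]
Iteration~(\ref{eq:algo}), with the schedule of Example~\ref{ex:bud} or Example~\ref{ex:lat} respectively, attains the minimum for all $D$ and $\phi$ simultaneously.
\end{coro}

\begin{proof}
Both schedules have $\delta_\ell^k=k/n_\ell$, so~(\ref{eq:ell}) gives the upper bound. By Theorem~\ref{th:lb}, every algorithm has worst-case expected loss at least $(1-\epsilon)\phi((1-\epsilon)\sigma)$ for each $\sigma\in\cE(n,D)$. Let $\epsilon\to0$.
\end{proof}

For $L=1$ and $\phi(\sigma)=\sigma$, the value is $2D/n$, which is the bound of~\cite{Lieder,PR}.

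Let $t_{\max}=\max_\ell t_\ell$. If the latencies do not divide $k$, take $n_\ell=\lceil k/t_\ell\rceil$. By~(\ref{eq:ell}), the residual norms of~(\ref{eq:algo}) then lie in $c\,\cE(n,D)$ with $c=1+t_{\max}/k$. If each agent handles only one evaluation at a time, the same holds with $2c$ in place of $c$. Theorem~\ref{th:lb} still applies, so the iteration is optimal up to these factors.

We can now say what is gained by not waiting. The set $\cE(n,D)$ is the nonnegative part of the ellipsoid
\[
\sum_\ell n_\ell(\sigma_\ell-D_\ell/n_\ell)^2\le\sum_\ell D_\ell^2/n_\ell\,.
\]
Take $n_\ell=k/t_\ell$ and $D\neq0$, and let $\bar t=\sum_\ell t_\ell D_\ell^2/\|D\|^2$ be the weighted mean latency. Moving from the center along the longest axis gives a lower bound on the minimax value of $\|r\|$, and~(\ref{eq:plain}) gives an upper bound. This value lies between
\[
\frac{\sqrt{t_{\max}\bar t}\ \|D\|}k\qquad\text{and}\qquad\frac{2\sqrt{t_{\max}\bar t}\ \|D\|}k\,.
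\]
If all agents wait for the slowest one, every latency becomes $t_{\max}$, and the value is $2t_{\max}\|D\|/k$. Asynchrony thus replaces the largest latency by the geometric mean of the largest and the mean latencies, and no algorithm can do better.

\section{Anchored Asynchronous ADMM}
\label{sec:admm}

We apply~(\ref{eq:algo}) to the operator~(\ref{eq:T}), with one block per arc. The block $\zeta_{uv}$ is read by agent $v$ alone, so $v$ can update it on its own from the messages of $u$. In particular, $u$ need not know which of its messages have arrived.

\smallskip
\noindent{\bf Anchored asynchronous ADMM}: \hrulefill\nopagebreak\\
At tick $k$, agent $v$ forms $\zeta_{uv}^k=w_{uv}^k/k$ for each $u\sim v$ by~(\ref{eq:algo}). Here $\tau_{uv}(k)$ is the largest stamp smaller than $k$ among the messages from $u$ that $v$ has read.\\
At any tick $k$ it chooses, $v$ computes $x_v^k$ from~(\ref{eq:x}) and sends $s_{vu}^k=2k\,x_v^k-w_{uv}^k$, with stamp $k$, to each $u\sim v$.

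\noindent\hrulefill
\smallskip

Computation times and late, lost or reordered messages affect only the schedule. Below, $x_v^k$ denotes the point~(\ref{eq:x}) associated with $\zeta^k$, whether or not $v$ chooses to compute it.

\begin{theo}
\label{th:admm}
Let Assumption~\ref{hyp:f} hold, let $\rho>0$, and let $(x^\star,\lambda^\star)$ be a primal-dual solution. For $e=\{u,v\}$, put $\delta_e^k=\max(\delta_{uv}^k,\delta_{vu}^k)$, and define
\[
C_k=\sum_{e=\{u,v\}\in E}\delta_e^k\left(\|x^\star\|^2+\rho^{-2}\|\lambda_{uv}^\star\|^2\right).
\]
For every schedule and every $k\ge1$,
\begin{gather}
\sum_{e\in E}\frac{\varepsilon_e(\zeta^k)^2}{\delta_e^k}\le\frac{4C_k}{k^2}\,,\label{eq:a1}\\
-\frac{2\rho C_k}k\le\sum_vf_v(x_v^k)-F^\star\le\frac{\rho\|x^\star\|^2}{2k}\sum_{e\in E}\delta_e^k\,.\label{eq:a2}
\end{gather}
If the schedule satisfies the conditions of Theorem~\ref{th:cv}, all the sequences $(x_v^k)_k$ converge to the same minimizer of~(\ref{eq:pb}).
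\end{theo}

\begin{proof}
Let $\zeta^\star$ be the fixed point associated with $(x^\star,\lambda^\star)$. Since $\lambda^\star_{uv}=-\lambda^\star_{vu}$, the parallelogram law gives $\|\zeta^\star\|_{\delta^k}^2\le2C_k$. Now~(\ref{eq:a1}) follows from~(\ref{eq:rate}) and Lemma~\ref{le:T}{\it i)}.

With $\omega$ as in Lemma~\ref{le:T}{\it iii)}, inequality~(\ref{eq:core}) yields
\begin{align*}
\|\zeta^k-\omega\|^2-\|\oT(\zeta^k)-\omega\|^2&\le2\langle r^k,\omega\rangle-k\|r^k\|_{1/\delta^k}^2\\
&\le\|\omega\|_{\delta^k}^2/k\,.
\end{align*}
As $\|\omega\|_{\delta^k}^2\le2\|x^\star\|^2\sum_e\delta_e^k$, the upper bound in~(\ref{eq:a2}) follows. By~(\ref{eq:kkt}) and the subgradient inequality,
\[
\sum_vf_v(x_v^k)-F^\star\ge\sum_{\{u,v\}\in E}\langle\lambda_{uv}^\star,x_v^k-x_u^k\rangle\,.
\]
The Cauchy-Schwarz inequality and~(\ref{eq:a1}) bound the absolute value of the last sum by $\rho\sqrt{C_k}\cdot2\sqrt{C_k}/k$. The final claim follows from Theorem~\ref{th:cv}, Lemma~\ref{le:T}{\it ii)} and the continuity of~(\ref{eq:x}) in $\zeta$.
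\end{proof}

Each link contributes to~(\ref{eq:a2}) in proportion to its own peak age. Suppose for instance that one link has latency $t$ and all the others have latency one. The sum in the upper bound is then at most $|E|-1+t$. If the whole network waits for the slow link, it becomes $|E|\,t$.

\section{Implementation Example}
\label{sec:impl}

The agents need not reach tick $k$ at the same physical time. The analysis only requires that a message with stamp $j$ be used at ticks larger than $j$. Lamport's logical clocks~\cite{Lamport} enforce this without any waiting.

Agent $v$ stores a counter $\kappa$ and, for each neighbor $u$, two vectors $w_u,s_u$ and two integers $\tau_u,\delta_u$. All of these start at zero.

\smallskip
\noindent{\bf Activation of agent $v$}: \hrulefill\nopagebreak\\
1) Let $k$ be one plus the maximum of $\kappa$ and of all the stamps received so far.\\
2) For each $u\sim v$, let $m=\max(1,\delta_u-\kappa+\tau_u)$ and set
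\begin{align*}
w_u&\leftarrow w_u+\min\Big(1,\frac{k-1-\kappa}m\Big)(s_u-w_u),\\
\delta_u&\leftarrow\max(\delta_u,k-1-\tau_u).
\end{align*}
3) For each $u\sim v$, let $(s_u,\tau_u)$ be the message from $u$ with the largest stamp among those received by Step~1, if any. Set
\begin{align*}
\delta_u&\leftarrow\max(\delta_u,k-\tau_u),\\
w_u&\leftarrow w_u+\frac{s_u-w_u}{1+\delta_u-k+\tau_u}\,.
\end{align*}
4) Set $\kappa\leftarrow k$ and compute $x_v$ by~(\ref{eq:x}) with $\zeta_{uv}=w_u/k$. Send $(2k\,x_v-w_u,\,k)$ to each $u\sim v$.

\noindent\hrulefill
\smallskip

Step~2 is the closed form of~(\ref{eq:algo}) over the skipped ticks $\kappa+1,\dots,k-1$, during which the old message is kept. Step~3 is~(\ref{eq:algo}) at tick $k$. Theorem~\ref{th:admm} therefore applies at every tick that all counters have reached, with ages measured on these counters.

The ages are bounded under a partial asynchrony condition. Number the activations of the whole network in the order in which they start. Assume that, for some integer $B$ unknown to the agents and for every arc $uv$, any $B$ consecutive activations include one of $u$ whose message is received before a later one of $v$ among them.

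Let $K_i$ be the largest tick chosen in the first $i$ activations, so that $K_{i+1}\le K_i+1$. Let $H$ be the diameter of $G$. Within $B$ further activations, the property of having a counter at least $K_i$ spreads from an agent to all its neighbors. Within $(H+1)B$ activations, all stored stamps are thus at least $K_i$. Hence no age exceeds $(H+1)B+1$. Under Assumption~\ref{hyp:f} and for every $\rho>0$, the points computed by the agents then converge to a common minimizer of~(\ref{eq:pb}), and the errors $\varepsilon_e(\zeta^k)$ and $\sum_vf_v(x_v^k)-F^\star$ are $O(1/k)$.

\begin{thebibliography}{99}
\footnotesize

\bibitem{IBCH}
F.~Iutzeler, P.~Bianchi, P.~Ciblat, and W.~Hachem, ``Asynchronous distributed optimization using a randomized alternating direction method of multipliers,'' in {\em Proc. IEEE CDC}, 2013. arXiv:1303.2837.

\bibitem{CP}
P.~L. Combettes and J.-C. Pesquet, ``Stochastic quasi-Fej\'er block-coordinate fixed point iterations with random sweeping,'' {\em SIAM J. Optim.}, vol.~25, 2015.

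\bibitem{WO}
E.~Wei and A.~Ozdaglar, ``On the $O(1/k)$ convergence of asynchronous distributed alternating direction method of multipliers,'' arXiv:1307.8254, 2013.

\bibitem{ARock}
Z.~Peng, Y.~Xu, M.~Yan, and W.~Yin, ``ARock: an algorithmic framework for asynchronous parallel coordinate updates,'' {\em SIAM J. Sci. Comput.}, vol.~38, 2016.

\bibitem{DEGAS}
X.~Wu, C.~Liu, S.~Magn\'usson, and M.~Johansson, ``Delay-agnostic asynchronous coordinate update algorithm,'' arXiv:2305.08535, 2023.

\bibitem{Bertsekas}
D.~P. Bertsekas, ``Distributed asynchronous computation of fixed points,'' {\em Math. Program.}, vol.~27, 1983.

\bibitem{Chow}
Y.~T. Chow, T.~Wu, and W.~Yin, ``Cyclic coordinate update algorithms for fixed-point problems: analysis and applications,'' arXiv:1611.02456, 2016.

\bibitem{CE}
P.~L. Combettes and J.~Eckstein, ``Asynchronous block-iterative primal-dual decomposition methods for monotone inclusions,'' {\em Math. Program.}, vol.~168, 2018.

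\bibitem{Halpern}
B.~Halpern, ``Fixed points of nonexpanding maps,'' {\em Bull. Amer. Math. Soc.}, vol.~73, 1967.

\bibitem{SS}
S.~Sabach and S.~Shtern, ``A first order method for solving convex bilevel optimization problems,'' {\em SIAM J. Optim.}, vol.~27, 2017.

\bibitem{Lieder}
F.~Lieder, ``On the convergence rate of the Halpern-iteration,'' {\em Optim. Lett.}, vol.~15, 2021.

\bibitem{Kim}
D.~Kim, ``Accelerated proximal point method for maximally monotone operators,'' {\em Math. Program.}, vol.~190, 2021.

\bibitem{PR}
J.~Park and E.~K. Ryu, ``Exact optimal accelerated complexity for fixed-point iterations,'' in {\em Proc. ICML}, 2022.

\bibitem{TDL}
Q.~Tran-Dinh and Y.~Luo, ``Randomized block-coordinate optimistic gradient algorithms for root-finding problems,'' arXiv:2301.03113, 2023.

\bibitem{NTD}
N.~Nguyen-Trung and Q.~Tran-Dinh, ``An accelerated fixed-point-based framework with stale-memory oracles for asynchronous algorithms,'' arXiv:2512.13547, 2025.

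\bibitem{KB}
D.~Kovalev and E.~Borodich, ``On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: lower bounds and optimal algorithms,'' arXiv:2411.14601, 2024.

\bibitem{AS}
R.~J. Anderson and M.~W. Spong, ``Bilateral control of teleoperators with time delay,'' {\em IEEE Trans. Automat. Control}, vol.~34, 1989.

\bibitem{BCS}
P.~Berestesky, N.~Chopra, and M.~W. Spong, ``Discrete time passivity in bilateral teleoperation over the Internet,'' in {\em Proc. IEEE ICRA}, 2004.

\bibitem{Hatanaka}
T.~Hatanaka, N.~Chopra, T.~Ishizaki, and N.~Li, ``Passivity-based distributed optimization with communication delays using PI consensus algorithm,'' {\em IEEE Trans. Automat. Control}, vol.~63, 2018.

\bibitem{WS}
B.~Woodworth and N.~Srebro, ``Tight complexity bounds for optimizing composite objectives,'' in {\em Proc. NeurIPS}, 2016.

\bibitem{Woodworth}
B.~Woodworth, J.~Wang, A.~Smith, B.~McMahan, and N.~Srebro, ``Graph oracle models, lower bounds, and gaps for parallel stochastic optimization,'' arXiv:1805.10222, 2018.

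\bibitem{Sherson}
T.~W. Sherson, R.~Heusdens, and W.~B. Kleijn, ``Derivation and analysis of the primal-dual method of multipliers based on monotone operator theory,'' {\em IEEE Trans. Signal Inf. Process. Netw.}, vol.~5, 2019.

\bibitem{ER}
P.~Erd\H{o}s and A.~R\'enyi, ``On a new law of large numbers,'' {\em J. Analyse Math.}, vol.~23, 1970.

\bibitem{BC}
H.~H. Bauschke and P.~L. Combettes, {\em Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, Springer, 2011, Chapter~4.

\bibitem{Lamport}
L.~Lamport, ``Time, clocks, and the ordering of events in a distributed system,'' {\em Commun. ACM}, vol.~21, 1978.

\end{thebibliography}
\end{document}
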